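\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\B}{{\sf B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ok}{{\sf ok}}
\renewcommand{\phi}{\varphi}

\title{Doxastic Strategies with Computed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plan is often trusted because the numbers behind it are assumed to have been calculated correctly. This paper asks how far the completeness theorem for the logic of doxastic strategies extends to games in which a trustworthy variable must be correctly computed from its sources.

With one computed variable, two extra axiom schemes give a complete system. With two variables computed from two separate raw variables, no finite list of schemes does so under the original inference rules. Given an unlimited supply of raw variables, satisfiability is 3EXPTIME-complete when an acyclic diagram of the computations is part of the input, and is undecidable for every fixed diagram with a cycle.
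\end{abstract}

\section{Introduction}

On 23 July 1983, an Air Canada Boeing 767 was being prepared in Montreal for a flight to Edmonton. Its fuel gauges were out of order, so the depth $d$ of the fuel was measured by hand. The depth was converted to a volume $v$ and the volume to a mass $m$. The second conversion used the number of pounds in a litre of fuel, while the aircraft counted in kilograms. Both engines stopped far short of Edmonton, and the pilots glided to a former air force base at Gimli, Manitoba \citep{l85}.

The crew had what \citet{jn24} call a {\em doxastic strategy}. In their notation,
$$
[\text{Crew}]^{v,m}_{m}(\text{``Edmonton is reached''}).
$$
The subscript lists the data from which the strategy is chosen, and the superscript lists the data that is trusted. Jiang and Naumov gave a strongly complete logical system for this modality together with the trust-based belief modality $\B^T_X$. Their work builds on data-informed strategies \citep{jn22a} and on a logic of trust in data \citep{jn22b}, which has also been extended with announcements \citep{jnz25}.

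In these accounts of trust, trustworthiness is a label that a state may attach to any variable, whatever its value. In Montreal it meant something definite: variable $m$ was not trustworthy because it was {\em computed incorrectly} from $v$. The Patriot clock and the vote tally in the examples of \citet{jn24} are computed variables too. Under this reading, two states in which $m$ is trustworthy cannot agree on $v$ and disagree on $m$. This yields new laws, such as
$$
\B^m_\varnothing\big([\text{Crew}]^m_{v,m}\,\phi\to[\text{Crew}]^m_{v}\,\phi\big).
$$
The reading is familiar from model-based diagnosis, where a component that is not abnormal computes its intended function \citep{r87}.

Can the completeness theorem be improved to cover such laws? We keep the language and the satisfaction relation unchanged, and record in a {\em diagram} which variables are computed from which. We assume infinitely many data variables, so formulae may also mention {\em raw} (not computed) variables outside of the diagram. The answer is as follows.
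\begin{enumerate}
\item For one computed variable, two additional axiom schemes derive all valid formulae (Theorem~\ref{one}).
\item For the diagram $x_1\to z_1$, $x_2\to z_2$, no finite list of schemes does so with the original inference rules (Theorem~\ref{two}).
\item If an acyclic diagram is part of the input, then satisfiability is 3EXPTIME-complete, even with at most two sources per variable. It is 2EXPTIME-complete with at most one source per variable or with any fixed positive bound on the depth (Theorem~\ref{complexity}).
\item For a fixed diagram, satisfiability is decidable iff the diagram is acyclic. If there is a cycle, then the formulae valid in finite games are not recursively enumerable (Theorem~\ref{feedback}).
\end{enumerate}
All negative results are witnessed by formulae that use only the belief modality.

The closest earlier results concern functional dependence. The logic of \citet{bv21} is decidable, and \citet{gp21} showed that equality makes it undecidable because values can then be copied between variables. Our language has neither dependence atoms nor equality. \citet{ck84} used acyclicity to obtain decidability for functional and typed inclusion dependencies. Triple exponential complexity arises in existential rules that combine acyclicity with guardedness \citep{kr11}. Such rules can hold several results of the same function at once, whereas a state of a game holds only one. The key to our lower bound is that $4n+2$ variables can still produce $2^{2^n}$ reproducible outcomes if their stale values are refreshed in the right order (Lemma~\ref{ladder}).

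The next two sections define the games and the language. Section~\ref{axioms} lists the axioms for one computed variable, and Section~\ref{completeness} proves their completeness. Section~\ref{two section} treats two computed variables, Section~\ref{complexity section} acyclic diagrams, and Section~\ref{feedback section} cycles. The appendix proves soundness and one coding lemma.

\section{Games}

We fix a set $\mathcal A$ of actors, an infinite set $V$ of data variables, and an infinite set of atomic propositions. Subsets of $\mathcal A$ are {\em coalitions} and subsets of $V$ are {\em datasets}. The first definition is due to \citet{jn24}.

\begin{definition}
A game consists of a set $W$ of states, an equivalence relation $\sim_x$ on $W$ for each $x\in V$, a set $\T_w\subseteq V$ of trustworthy variables for each $w\in W$, a nonempty set $\Delta$ of actions, a mechanism $M\subseteq W\times\Delta^{\mathcal A}\times W$, and a set $\pi(p)\subseteq W$ for each atomic proposition $p$.
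\end{definition}

We write $w\sim_Xu$ if $w\sim_xu$ for all $x\in X$.

\begin{definition}
A diagram $\D$ is a finite set of computed variables together with a finite set $S_z\subseteq V\setminus\{z\}$ of sources for each computed variable $z$. All other variables are raw. A game is a $\D$-game if, for each computed variable $z$ and all states $u,w$,
$$
z\in\T_u\cap\T_w\ \text{ and }\ u\sim_{S_z}w\quad\text{imply}\quad u\sim_zw.
$$
\end{definition}

We view a diagram as a graph with an edge $y\to z$ for each $y\in S_z$. Its {\em fan-in} is the largest size of a set $S_z$. The {\em depth} of an acyclic diagram is the number of edges in its longest directed path.

It is convenient to make values and functions explicit. An {\em algebra} for $\D$ consists of a set $A_x$ of values for each $x\in V$ and a function $f_z\colon\prod_{y\in S_z}A_y\to A_z$ for each computed variable $z$. Sets $A_x$ may be empty, and values of different variables are regarded as different. An {\em $X$-tuple} is an element of $\prod_{x\in X}A_x$, and $a|Y$ is the restriction of a tuple $a$ to $Y$. Variable $z$ is {\em correct} in $a$ if $a(z)=f_z(a|S_z)$.

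Each nonempty $\D$-game has an algebra in which the values of $x$ are the classes of $\sim_x$. Let $\bar w$ be the $V$-tuple of the classes of state $w$. Set $f_z(\bar w|S_z)=\bar w(z)$ whenever $z\in\T_w$, and extend $f_z$ arbitrarily. Conversely, suppose that states are assigned $V$-tuples of an algebra and that $\sim_x$ is the equality of the values of $x$. If all trustworthy computed variables are correct, then the game is a $\D$-game.

\section{Syntax and Semantics}

We use the language of \citet{jn24}:
$$
\phi::=p\mid\neg\phi\mid(\phi\to\phi)\mid\B^T_X\phi\mid[C]^T_X\phi,
$$
where $C$ is a coalition and $T,X$ are datasets. We omit braces in datasets and write $Xz$ for $X\cup\{z\}$. A {\em $T$-transition} is a triple $(u,\delta,v)\in M$ such that $T\subseteq\T_u\cap\T_v$.

\begin{definition}\label{sat}
Relation $\Vdash$ has the usual clauses for atomic propositions and Boolean connectives. In addition,
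\begin{enumerate}
\item $w\Vdash\B^T_X\phi$ if $u\Vdash\phi$ whenever $u\sim_Xw$ and $T\subseteq\T_u$;
\item $w\Vdash[C]^T_X\phi$ if there is a profile $s\in\Delta^C$ such that $v\Vdash\phi$ for each $T$-transition $(u,\delta,v)$ in which $u\sim_Xw$ and $\delta$ extends $s$.
\end{enumerate}
\end{definition}

We call formulae of these two forms {\em modal}. The truth value of a modal formula with subscript $X$ is constant on each class of $\sim_X$. A formula is {\em $\D$-valid} if it holds in all states of all $\D$-games and {\em $\D$-satisfiable} if it holds in at least one such state.

\section{Axioms}\label{axioms}

The system $\sf L$ of \citet{jn24} has the propositional tautologies and the following axioms:
\begin{enumerate}
\item Truth: $\B^\varnothing_X\phi\to\phi$,
\item Negative Introspection: $\neg\B^T_X\phi\to\B^\varnothing_X\neg\B^T_X\phi$,
\item Distributivity: $\B^T_X(\phi\to\psi)\to(\B^T_X\phi\to\B^T_X\psi)$,
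\item Trust: $\B^T_X(\B^T_Y\phi\to\phi)$,
\item Monotonicity: $\B^T_X\phi\to\B^{T'}_{X'}\phi$ and $[C]^T_X\phi\to[C']^{T'}_{X'}\phi$ for $T\subseteq T'$, $X\subseteq X'$, $C\subseteq C'$,
\item Cooperation: $[C]^T_X(\phi\to\psi)\to([D]^T_X\phi\to[C\cup D]^T_X\psi)$ for disjoint $C,D$,
\item Strategic Introspection: $[C]^T_X\phi\leftrightarrow\B^T_X[C]^T_X\phi$,
\item Belief in Unavoidability: $\B^T_X[\varnothing]^T_Y\phi\to[\varnothing]^T_X\phi$,
\item Public Belief: $\B^T_\varnothing\phi\to[\varnothing]^T_\varnothing\phi$.
\end{enumerate}
Its rules are Modus Ponens and Necessitation, which infers $\B^\varnothing_\varnothing\phi$ from $\phi$.

\begin{theorem}[\citealp{jn24}]\label{jn}
System $\sf L$ is sound for all games. If $\phi$ cannot be obtained by Modus Ponens from a set $F$ and the theorems of $\sf L$, then some state of some game satisfies $F$ and falsifies $\phi$.
\end{theorem}

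Let $\D_1$ be any diagram with a single computed variable $z$, and let $S=S_z$. The formula
$$
\ok=\neg\B^z_{Sz}\bot
$$
says that the current values of $S$ and $z$ occur together in a state where $z$ is trustworthy. System ${\sf L}_1$ adds two axioms to $\sf L$, both for $S\subseteq X$:
\begin{enumerate}\setcounter{enumi}{9}
\item Recomputation: $\ok\wedge\B^T_{Xz}\phi\to\B^T_X(\ok\to\phi)$,
\item Strategic Recomputation: $\ok\wedge[C]^T_{Xz}\phi\wedge\B^T_X(\neg\ok\to[\varnothing]^T_V\phi)\to[C]^T_X\phi$.
\end{enumerate}
By the first axiom, a correct value of $z$ adds nothing to its sources except the fact that $\ok$ holds. By the second, a coalition that sees the sources may act as if $\ok$ held, provided that its choice does not matter otherwise. The next lemma is proven in the appendix.

\begin{lemma}\label{soundness}
All theorems of ${\sf L}_1$ are $\D_1$-valid.
\end{lemma}

\section{Completeness}\label{completeness}

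We first characterise $\D$-satisfiability for an arbitrary diagram $\D$. This characterisation is also the source of our upper bounds. It combines the mosaic method \citep{n95} with the signed votes and the clones of \citet{jn24}.

\subsection{Mosaics}

Fix a finite set $\Sigma$ of formulae closed under subformulae. A {\em marked algebra} is an algebra with a set $N_\theta$ of $X$-tuples for each modal formula $\theta\in\Sigma$, where $X$ is the subscript of $\theta$. Informally, these are the tuples at which $\theta$ fails. By $\langle b\rangle$ we mean the subalgebra generated by the components of a tuple $b$, with the marks restricted to it.

\begin{definition}\label{mosaic}
A mosaic $m$ consists of a marked algebra $A_m$ generated by a $V$-tuple $a_m$, a dataset $\T_m$, and a set $\Gamma_m\subseteq\Sigma$ such that
\begin{enumerate}
\item each computed variable in $\T_m$ is correct in $a_m$,
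\item membership in $\Gamma_m$ obeys the truth tables of $\neg$ and $\to$ on $\Sigma$,
\item a modal formula $\theta\in\Sigma$ with subscript $X$ is in $\Gamma_m$ iff $a_m|X\notin N_\theta$,
\item if $\B^T_X\psi\in\Gamma_m$ and $T\subseteq\T_m$, then $\psi\in\Gamma_m$.
\end{enumerate}
\end{definition}

Let $b$ be an $X$-tuple of $A_m$. Mosaic $m'$ {\em fits} $(m,b)$ if an isomorphism of marked algebras from $\langle a_{m'}|X\rangle$ onto $\langle b\rangle$ maps $a_{m'}|X$ to $b$. The isomorphism is unique, and we use it to identify the two subalgebras.

A {\em ballot} over a marked algebra is a pair $(\eta,c)$, where $\eta=[D]^Q_Y\chi\in\Sigma$ and $c\notin N_\eta$ is a $Y$-tuple. Let $\sigma$ assign ballots to some of the actors. A pair of mosaics $(m',m'')$ {\em respects} $\sigma$ if $\chi\in\Gamma_{m''}$ for each $\eta=[D]^Q_Y\chi\in\Gamma_{m'}$ such that
$$
Q\subseteq\T_{m'}\cap\T_{m''}\quad\text{and}\quad\sigma(i)=(\eta,a_{m'}|Y)\text{ for all }i\in D.
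$$

\begin{definition}\label{saturated}
A set $\mathcal M$ of mosaics is saturated if the following holds for each $m\in\mathcal M$, each modal formula $\theta\in\Sigma$, and each tuple $b\in N_\theta$ of $A_m$.
\begin{enumerate}
\item If $\theta=\B^T_X\psi$, then some $m'\in\mathcal M$ fits $(m,b)$ and has $T\subseteq\T_{m'}$ and $\psi\notin\Gamma_{m'}$.
\item If $\theta=[C]^T_X\psi$, then each partial function $\sigma$ from $C$ to ballots over $\langle b\rangle$ is respected by a pair $(m',m'')\in\mathcal M^2$ such that $m'$ fits $(m,b)$, $m''$ fits $(m,\varnothing)$, $T\subseteq\T_{m'}\cap\T_{m''}$, and $\psi\notin\Gamma_{m''}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{to mosaics}
If $\phi\in\Sigma$ is $\D$-satisfiable, then $\phi\in\Gamma_m$ for a member $m$ of a saturated set.
\end{lemma}
\begin{proof}
Take the algebra of a $\D$-game in which $\phi$ is satisfied. For a modal formula $\theta$ with subscript $X$, let $N_\theta=\{\bar u|X: u\nVdash\theta\}$. Each state $w$ gives a mosaic $m_w$ made of $\langle\bar w\rangle$, $\bar w$, $\T_w$, and the formulae of $\Sigma$ true in $w$. These mosaics satisfy item~1 of Definition~\ref{saturated} by Definition~\ref{sat}.

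For item~2, fix for each ballot $(\eta,c)$ a profile $s_{\eta,c}$ that witnesses $\eta$ in all states whose tuples extend $c$. Given $\sigma$, let $s(i)=s_{\sigma(i)}(i)$ whenever the latter is defined, and extend $s$ to $C$ arbitrarily. Since $b\in N_\theta$, there is a $T$-transition $(u,\delta,v)$ such that $\bar u|X=b$, $\delta$ extends $s$, and $v\nVdash\psi$. Suppose that $\eta=[D]^Q_Y\chi\in\Sigma$ holds in $u$, that $Q\subseteq\T_u\cap\T_v$, and that $\sigma(i)=(\eta,\bar u|Y)$ for all $i\in D$. Then $\delta$ extends $s_{\eta,\bar u|Y}$, and so $v\Vdash\chi$. Thus, $(m_u,m_v)$ is the required pair.
\end{proof}

\subsection{Canonical Game}

\begin{lemma}\label{from mosaics}
If $\phi\in\Gamma_m$ for a member $m$ of a saturated set $\mathcal M$, then $\phi$ is $\D$-satisfiable.
\end{lemma}
\begin{proof}
Fix a cardinal $\kappa>|\mathcal A\times V|$. We build a tree of copies of mosaics with root $m$. For each node $w$, each tuple $b$ of $A_w$, and each $m'\in\mathcal M$ that fits $(w,b)$, node $w$ receives $\kappa$ children. Each of them is a copy of $m'$ that shares $\langle b\rangle$ with $A_w$. Its remaining values are {\em new}: they are introduced at this child and at no other node.

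The nodes that contain a given value form a connected subtree. Hence, a tuple shared by two nodes belongs to every node on the path between them. Adjacent nodes intersect in a common marked subalgebra. Thus, {\em any two nodes agree on the functions and the marks at all tuples that they share}.

The states of the game are the nodes, with their sets $\T_w$. Let $w\sim_xu$ if $a_w(x)=a_u(x)$, and let $w\in\pi(p)$ if $p\in\Gamma_w$. The actions are the ballots over the algebras of the nodes and one extra action $*$. Let $(u,\delta,v)\in M$ if $(u,v)$ respects the ballots cast in $\delta$. This is a $\D$-game by the agreement of functions and item~1 of Definition~\ref{mosaic}.

We show by induction on $\theta\in\Sigma$ that $w\Vdash\theta$ iff $\theta\in\Gamma_w$. The atomic and Boolean cases are immediate. If $\theta$ is modal with subscript $X$ and $u\sim_Xw$, then $\theta\in\Gamma_u$ iff $\theta\in\Gamma_w$ by the agreement of marks. The case $\theta=\B^T_X\psi$ now follows from item~4 of Definition~\ref{mosaic} and item~1 of Definition~\ref{saturated}.

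Let $\theta=[C]^T_X\psi$ and $b=a_w|X$. If $\theta\in\Gamma_w$, then the profile in which all members of $C$ cast ballot $(\theta,b)$ witnesses $w\Vdash\theta$.

Suppose that $\theta\notin\Gamma_w$ and $s\in\Delta^C$. Let $\sigma$ be the restriction of $s$ to the actors who cast ballots over $\langle b\rangle$. Take $m',m''$ from item~2 of Definition~\ref{saturated}. Profile $s$ mentions fewer than $\kappa$ values. Hence, one of the copies $u$ of $m'$ attached to $w$ along $b$ has no new value mentioned in $s$. Let $v$ be a child of $w$ that copies $m''$, and extend $s$ by $*$ to a complete profile $\delta$. If $\delta(i)=(\eta,a_u|Y)$, then $a_u|Y$ lies in $\langle b\rangle$, and so $\delta(i)=\sigma(i)$. Thus, $(u,\delta,v)$ is a $T$-transition. Also, $u\sim_Xw$ and, by the induction hypothesis, $v\nVdash\psi$. Therefore, $w\nVdash\theta$.
\end{proof}

\subsection{Final Steps}

Consider any game in whose states all theorems of ${\sf L}_1$ hold. It need not be a $\D_1$-game, but we will extract a saturated set from it.

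\begin{lemma}\label{transfer}
If $S\subseteq X$, $u\sim_Xu'$, and both states satisfy $\ok$, then they agree on each modal formula $\theta$ whose subscript is contained in $Xz$.
\end{lemma}
\begin{proof}
If $u\Vdash\theta$, then $u\Vdash\B^\varnothing_{Xz}\theta$. Hence, $u'\Vdash\theta$ by the Recomputation axiom. The converse is symmetric.
\end{proof}

For each state $w$, let algebra $A_w$ contain the components of $\bar w$. If $w\Vdash\ok$, then $f_z(\bar w|S)=\bar w(z)$. Otherwise, $z$ has one more value $\star$, and $f_z(\bar w|S)=\star$. In both cases, we call $f_z(\bar w|S)$ the {\em correct value}. A state $u$ {\em realises} a $Y$-tuple $c$ of $A_w$ if either
\begin{enumerate}
\item $c=\bar w|Y$ and $u\sim_Yw$, or
\item $c$ contains $\star$, $u\Vdash\ok$, and $u\sim_{S\cup(Y\setminus\{z\})}w$.
\end{enumerate}
For a modal formula $\theta$ with subscript $Y$, put $c\in N_\theta$ if some state that realises $c$ falsifies $\theta$. By Lemma~\ref{transfer}, all such states agree on $\theta$. For each $R\subseteq\T_w$, let $m_{w,R}$ consist of $A_w$, $\bar w$, $R$, and the formulae of $\Sigma$ true in $w$. This is a mosaic because $z\in\T_w$ implies $w\Vdash\ok$.

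\begin{lemma}\label{fit}
If $u$ realises an $X$-tuple $b$ of $A_w$, then each $m_{u,R'}$ fits each $(m_{w,R},b)$.
\end{lemma}
\begin{proof}
State $u$ realises $b|Y$ for each $Y\subseteq X$. Thus, $b|Y$ and $\bar u|Y$ have the same marks. If $S\nsubseteq X$, then $\langle b\rangle$ and $\langle\bar u|X\rangle$ have no other tuples, and we are done.

Let $S\subseteq X$. Then each of these subalgebras consists of its generators and the correct value. If $z\in X$, then $b(z)$ is the correct value iff $u\Vdash\ok$. Indeed, either $b(z)=\star$ and $u\Vdash\ok$, or $u\sim_{Sz}w$ and the two states agree on $\ok$. Hence, the subalgebras are isomorphic as algebras.

It remains to compare the marks of the $Y$-tuples that contain the correct value, where $z\in Y\subseteq Xz$. Such a tuple of $A_w$ is in $N_\theta$ iff $\theta$ fails in some state $u'\Vdash\ok$ with $u'\sim_{S\cup(Y\setminus\{z\})}w$. This is the definition if $w\nVdash\ok$, and it follows from Lemma~\ref{transfer} otherwise. The same description applies to $A_u$. The two conditions coincide because $u\sim_{X\setminus\{z\}}w$.
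\end{proof}

\begin{lemma}\label{is saturated}
The set of all mosaics $m_{w,R}$ is saturated.
\end{lemma}
\begin{proof}
Let $b\in N_\theta$ be an $X$-tuple of $A_w$. By Lemma~\ref{fit}, we may replace $w$ with a state that realises $b$. Thus, assume that $b=\bar w|X$ and $w\nVdash\theta$. Item~1 of Definition~\ref{saturated} then follows from Definition~\ref{sat} and Lemma~\ref{fit}.

For item~2, let $\theta=[C]^T_X\psi$ and fix $\sigma$. Call a ballot $([D]^Q_Y\chi,c)$ {\em adopted} if $Q\subseteq T$, $D\ne\varnothing$, and $\sigma$ assigns this ballot to all members of $D$. There are finitely many adopted ballots, and their coalitions are disjoint subsets of $C$. An adopted ballot is of the {\em first kind} if $c$ is a restriction of $b$. Otherwise, it is of the {\em second kind}. In the latter case, $S\subseteq X$, $z\in Y\subseteq Xz$, and $c(z)$ is the correct value.

Let $C_k$ be the union of the coalitions and $\chi_k$ the conjunction of the goals $\chi$ of the ballots of kind $k$. By Monotonicity and Cooperation, $w\Vdash[C_1]^T_X\chi_1$. Hence, for $\psi'=\chi_1\to\psi$,
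\begin{equation}\label{cannot}
w\nVdash[C_2]^T_X\psi'.
\end{equation}

\begin{claim}
There is a $T$-transition $(u,\delta,v)$ such that $u\sim_Xw$, $v\nVdash\psi'$, and $u\Vdash\ok$ implies $v\Vdash\chi_2$.
\end{claim}
\begin{proof}[Proof of Claim]
If there are no ballots of the second kind, or if no state $w'\sim_Xw$ satisfies $\ok$, then the claim follows from~\eqref{cannot}. Otherwise, $S\subseteq X$ and there is such a state $w'$. By Lemma~\ref{fit}, the formula of each ballot of the second kind holds in $w'$. Thus, $w'\Vdash[C_2]^T_{Xz}\chi_2$.

Suppose that the claim is false. Then each $T$-transition from a state $u\sim_Xw$ leads to $\chi_2\to\psi'$ if $u\Vdash\ok$, and to $\psi'$ otherwise. The truth value of $\ok$ is constant on the classes of $\sim_{Xz}$. Hence, $w'$ satisfies $[C_2]^T_{Xz}\psi'$ and $\B^T_X(\neg\ok\to[\varnothing]^T_V\psi')$. By Strategic Recomputation, $w'\Vdash[C_2]^T_X\psi'$, which contradicts~\eqref{cannot}.
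\end{proof}

Take $m'=m_{u,T}$ and $m''=m_{v,T}$. They fit as required by Lemma~\ref{fit}, and $v\Vdash\chi_1\wedge\neg\psi$. To see that they respect $\sigma$, suppose that $\eta=[D]^Q_Y\chi\in\Gamma_{m'}$, $Q\subseteq T$, and $\sigma(i)=(\eta,\bar u|Y)$ for all $i\in D$. If $D=\varnothing$, then $v\Vdash\chi$ by Definition~\ref{sat}. Otherwise, the ballot is adopted. If it is of the first kind, then $\chi$ is a conjunct of $\chi_1$. If it is of the second kind, then $\bar u(z)$ is the correct value. Thus, $u\Vdash\ok$, and so $v\Vdash\chi_2$. In either case, $v\Vdash\chi$.
\end{proof}

\begin{theorem}[completeness]\label{one}
A formula is $\D_1$-valid iff it is a theorem of ${\sf L}_1$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{soundness}. Suppose that $\phi$ is not a theorem of ${\sf L}_1$. By Theorem~\ref{jn}, some state of a game falsifies $\phi$ and satisfies all theorems of ${\sf L}_1$. By Necessitation, these theorems hold in all states of that game. Let $\Sigma$ be the set of subformulae of $\neg\phi$. By Lemmas~\ref{is saturated} and~\ref{from mosaics}, formula $\neg\phi$ is $\D_1$-satisfiable.
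\end{proof}

\section{Two Computed Variables}\label{two section}

Let $x_1,x_2,z_1,z_2$ be distinct, and let $\D_2$ be the diagram $x_1\to z_1$, $x_2\to z_2$ in which $x_1,x_2$ are raw. One may think of two fuel tanks whose volumes are converted separately.

\begin{definition}
A set of axioms is $k$-bounded if each of them is a propositional tautology or a substitution instance of a $\D_2$-valid formula with at most $k$ subformulae.
\end{definition}

Consider any finite list of sound schemes whose formula letters range over all formulae. Replacing these letters with atomic propositions shows that the list is $k$-bounded for some $k$. This is so whatever side conditions the schemes put on datasets and coalitions.

Let $\Box\phi$ abbreviate $\B^{z_1}_{x_1x_2}\B^{z_1}_{z_1x_2}\B^{z_2}_{x_1x_2}\B^{z_2}_{x_1z_2}\phi$, and let
$$
\mu_n=\B^{z_1z_2}_\varnothing\big(\B^\varnothing_{z_1z_2}p\to\Box^n\,\B^{z_1z_2}_{x_1x_2}p\big).
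$$
These formulae resemble the long substitution identities behind N\'emeti's non-finite axiomatisability theorem for relativised cylindric set algebras \citep[see][]{hmt85}.

\begin{lemma}\label{mu}
Each formula $\mu_n$ is $\D_2$-valid.
\end{lemma}
\begin{proof}
Assign to each state $u$ the pair $(f_{z_1}(\bar u(x_1)),f_{z_2}(\bar u(x_2)))$. A step that preserves $x_1$ and $x_2$ preserves this pair. The second step of $\Box$ preserves $z_1$ and $x_2$, and $z_1$ is trustworthy at both of its ends. Thus, it also preserves the pair. The fourth step is similar. At both ends of a path described by $\mu_n$, variables $z_1$ and $z_2$ are trustworthy, so their values form this pair. Hence, the two ends are related by $\sim_{z_1z_2}$.
\end{proof}

We refute $\mu_n$ in a structure $P_n$ that is almost a game. Its states are the pairs $(i,t)$, where $0\le i\le2n$ is the {\em position} and $t$ is $\{z_1\}$ or $\{z_2\}$, and two {\em end states} $(0,\{z_1,z_2\})$ and $(2n,\{z_1,z_2\})$. In state $(i,t)$:
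\begin{enumerate}
\item the trustworthy variables are the raw ones and those in $t$,
\item $x_1=\lceil i/2\rceil$, $x_2=\lfloor i/2\rfloor$, and all other raw variables are $0$,
\item $z_h=0$ if $z_h\in t$; otherwise, $z_h$ has a {\em private} value used in no other state.
\end{enumerate}
Let $\approx_X$ be the identity relation if $z_1,z_2\in X$, and the agreement on $X$ otherwise. In $P_n$, both $\B^T_X$ and $[C]^T_X$ are evaluated by item~1 of Definition~\ref{sat}, with $\approx_X$ in place of $\sim_X$.

The four steps of $\Box$ can lead from any state at position $2i<2n$ to position $2i+2$. Hence, $\mu_n$ fails in $P_n$ if $p$ is true only in the end state at position $0$.

\begin{lemma}\label{fool}
If $n\ge4^k+2$, then each $\D_2$-valid formula $\chi$ with at most $k$ subformulae holds in all states of $P_n$ under every valuation.
\end{lemma}
\begin{proof}
Fix a valuation. The {\em type} of a state consists of its set of trustworthy variables and the set of subformulae of $\chi$ true in it. By the pigeonhole principle, there are even positions $0<i<j<2n$ such that $(i,t)$ and $(j,t)$ have the same type for both values of $t$. Define functions $\rho$ on $\{0,1,2,\dots\}$ and $\rho'$ on $\{2n,2n-1,2n-2,\dots\}$ by listing their values in this order:
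\begin{align*}
\rho&:\quad 0,1,\dots,j-1,\quad i,\dots,j-1,\quad i,\dots,j-1,\quad\dots\\
\rho'&:\quad 2n,2n-1,\dots,i+1,\quad j,\dots,i+1,\quad j,\dots,i+1,\quad\dots
\end{align*}
Both functions preserve parity, and their ranges together cover all positions.

We define a game with a {\em component} for each $c=(c_1,c_2)\in\{0,1\}^2$. Let $\rho_c=\rho$ if $c_1=c_2$, and $\rho_c=\rho'$ otherwise. The states are the triples $(c,r,t)$ such that $g(c,r,t)=(\rho_c(r),t)$ is a state of $P_n$. Trustworthy variables and atomic propositions are inherited through the surjection $g$. In state $(c,r,t)$, let $x_1=(c,\lceil r/2\rceil)$ and $x_2=(c,\lfloor r/2\rfloor)$, and let the other raw variables be $0$. Let $z_h=c_h$ if $z_h\in t$, and give $z_h$ a private value otherwise. There is one action, which leaves each state unchanged. Hence, $[C]^T_X$ is equivalent to $\B^T_X$. This is a $\D_2$-game because the value of $x_h$ determines $c_h$.

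\begin{claim}
For each class $E$ of $\sim_X$, there is a class $E'$ of $\approx_X$ in which exactly the same types occur as in $g(E)$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $X'=X\cap\{z_1,z_2\}$. Each component has exactly one state with $t=\{z_1,z_2\}$. Thus, if $X'=\{z_1,z_2\}$, then $E$ and $g(E)$ are both singleton classes. The same is true if a variable in $X'$ has a private value on $E$. Assume that neither is the case.

If $x_1,x_2\notin X$, then $E$ consists of all states with $X'\subseteq t$ in two or four components. At least one of these components follows $\rho$ and at least one follows $\rho'$. Hence, $g(E)$ consists of all states of $P_n$ with $X'\subseteq t$, which form a class of $\approx_X$.

Otherwise, $E$ consists of the states with $X'\subseteq t$ at one index $r$, or at two indices $r,r+1$, of a single component. One index occurs only if $x_1,x_2\in X$ or if $r$ is the endpoint of the component. Then $g(E)$ is a class. For two indices, $g(E)$ is again a class unless they are mapped to $(j-1,i)$ or to $(j,i+1)$. In these cases, take the class at positions $j-1,j$ or $i,i+1$, respectively. It has the same types by the choice of $i$ and $j$.
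\end{proof}

By induction, each state $e$ agrees with $g(e)$ on all subformulae of $\chi$. For the modal step, let $E$ be the class of $e$. Class $E'$ contains a state of the same type as $g(e)$. Thus, $\B^T_X\psi$ or $[C]^T_X\psi$ holds in $g(e)$ iff $\psi$ holds in all states of $E'$ where $T$ is trustworthy. By the claim and the induction hypothesis, this is equivalent to the same condition on $E$. Finally, $\chi$ holds throughout the game and $g$ is surjective. Therefore, $\chi$ holds throughout $P_n$.
\end{proof}

\begin{theorem}\label{two}
For no $k$ does a $k$-bounded set of axioms derive all $\D_2$-valid formulae by Modus Ponens and Necessitation. In particular, no finite list of schemes is sound and complete for $\D_2$-games with these rules.
\end{theorem}
\begin{proof}
Let $n=4^k+2$. The set of formulae true throughout $P_n$ under all valuations contains the tautologies and is closed under substitution and both rules. By Lemma~\ref{fool}, it contains everything derivable from a $k$-bounded set. It does not contain $\mu_n$, which is valid by Lemma~\ref{mu}.
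\end{proof}

\section{Complexity}\label{complexity section}

From now on, the datasets and the coalitions in a formula are finite and are written as lists.

\subsection{Upper Bound}

For an acyclic diagram, let $\nu(x)=1$ if $x$ is raw and $\nu(z)=1+\prod_{y\in S_z}\nu(y)$ if $z$ is computed. Let $\nu(\D)$ be the product of all these numbers.

\begin{lemma}\label{upper}
For an acyclic diagram $\D$ and a formula $\phi$ of total size $N$, the $\D$-satisfiability of $\phi$ is decidable in time $2^{{\rm poly}(N,\nu(\D))}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of subformulae of $\phi$. A variable that occurs in neither $\D$ nor $\phi$ has one value in each mosaic, and its trustworthiness plays no role in Definition~\ref{saturated}. We ignore such variables. By induction along the diagram, a variable $x$ has at most $\nu(x)$ values in a mosaic. Thus, there are at most $\nu(\D)$ tuples for each dataset, and a mosaic is described up to isomorphism by ${\rm poly}(N,\nu(\D))$ bits. Each instance of item~2 of Definition~\ref{saturated} involves at most $(1+N\nu(\D))^N$ functions $\sigma$.

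Following \citet{p79}, list all mosaics and repeatedly delete any that violates Definition~\ref{saturated} with respect to the remaining ones. This finds the largest saturated set within the stated time. Lemmas~\ref{to mosaics} and~\ref{from mosaics} finish the proof.
\end{proof}

\subsection{Specifications}

Our reductions use an intermediate formalism. Its {\em labels} are the bit strings of a given length. Sets of labels and relations on labels are given by Boolean circuits.

\begin{definition}\label{spec}
A specification over $\D$ consists of a set $I$ of initial labels, a finite list of requests $(T,X,G,R)$, and a finite list of conflicts $(X,G,G')$. Here, $T$ is a set of computed variables, $X$ is a finite dataset, $G,G'$ are sets of labels, and $R$ is a binary relation on labels. A solution is a set of points $(a,\lambda)$, where $a$ is a $V$-tuple of one fixed algebra and $\lambda$ is a label, such that
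\begin{enumerate}
\item some point has an initial label,
\item for each request and each point $(a,\lambda)$ with $\lambda\in G$, there is a point $(a',\lambda')$ such that $a'|X=a|X$, $(\lambda,\lambda')\in R$, and all variables in $T$ are correct in $a'$,
\item for each conflict, no point with a label in $G$ agrees on $X$ with a point with a label in $G'$.
\end{enumerate}
\end{definition}

The appendix contains the proof of the next lemma.

\begin{lemma}\label{coding}
From a diagram $\D$ and a specification, one can compute in polynomial time a formula without strategy modalities that is $\D$-satisfiable iff the specification has a solution. If there is a finite solution, then the formula is satisfied in a finite $\D$-game.
\end{lemma}

\subsection{Programs}

Let $Z$ be the set of all variables that occur in $\D$. A {\em program} is a finite sequence of instructions of the form $z$ or $z?$, where $z$ is a computed variable. Instruction $z$ changes a $Z$-tuple $a$ by replacing $a(z)$ with $f_z(a|S_z)$. Instruction $z?$ is {\em optional}: it either does the same or is skipped.

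Suppose that a program has $L$ optional instructions. A string $\beta\in\{0,1\}^L$ tells which of them are executed, with $0$ meaning ``skip''. Let ${\rm run}(a,\beta)$ be the resulting tuple. The program is {\em injective} if, for some algebra and some tuple $a$, all $2^L$ tuples ${\rm run}(a,\beta)$ are distinct. These tuples will be the addresses of the cells of a tape.

\begin{lemma}\label{ladder}
For each $n\ge1$, there is an injective program
\begin{enumerate}
\item with $L=n$, over a diagram of depth one and fan-in one;
\item with $L=2^n$, over an acyclic diagram of fan-in at most two with $4n+2$ variables.
\end{enumerate}
In both cases, the diagram, the length of the program, and its $i$-th instruction are computable in time polynomial in $n$.
\end{lemma}
\begin{proof}
For item~1, let $y_1,\dots,y_n$ copy a raw variable $x$. Run $y_1?;\dots;y_n?$ from $x=1$ and $y_1=\dots=y_n=0$.

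For item~2, use a raw variable $x$ and computed variables $y$ and $g_k,g'_k,h_k,h'_k$ for $1\le k\le n$. Their sources and functions are as follows, where $1\le k<n$:
$$
\begin{array}{lll}
g_1,g'_1:=x,&\quad g_{k+1},g'_{k+1}:=g_k+g'_k,&\quad y:=\{g_n+g'_n\},\\[1mm]
h_n,h'_n:=y,&\quad h_k,h'_k:=h_{k+1}\cup h'_{k+1}.
\end{array}
$$
Initially, $x=1$, all $g_k,g'_k$ are $0$, and the remaining variables are $\varnothing$. The program is $\Pi_1$, where
$$
\Pi_{n+1}=y?,\qquad\Pi_k=g_k;\ \Pi_{k+1};\ h_k;\ g'_k;\ \Pi_{k+1};\ h'_k.
$$
Informally, the $g$-variables form a clock, and the $h$-variables collect selected ticks in the order in which one evaluates a hash tree \citep{m89}. Program $\Pi_k$ has length $5\cdot2^{n+1-k}-4$, so the $i$-th instruction is found in at most $n$ recursive steps.

Let $t_0=x$ and $t_k=g_k+g'_k$. We show by induction on $k$ that $t_{k-1}=j$ throughout the $j$-th call of $\Pi_k$. This is true for $k=1$. If it is true for $k$, then the $j$-th call of $\Pi_k$ starts with $g_k=g'_k=j-1$. Hence, $t_k$ equals $2j-1$ and $2j$ during its two calls of $\Pi_{k+1}$. These are the calls of $\Pi_{k+1}$ with numbers $2j-1$ and $2j$.

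Thus, the $j$-th optional instruction, if executed, sets $y$ to $\{j\}$. Let $Y_j$ be the value of $y$ after this instruction is executed or skipped. By downward induction on $k\le n$, at the end of each call of $\Pi_k$ the set $h_k\cup h'_k$ is the union of the sets $Y_j$ over the optional instructions in that call. Therefore, the final value of $h_1\cup h'_1$ is $\bigcup_jY_j=\{j:\beta_j=1\}$, which determines $\beta$.
\end{proof}

\subsection{Final Steps}

\begin{theorem}\label{complexity}
Deciding, for given $\D$ and $\phi$, whether $\phi$ is $\D$-satisfiable is
\begin{enumerate}
\item 3EXPTIME-complete for acyclic diagrams, and also for acyclic diagrams of fan-in at most two;
\item 2EXPTIME-complete for acyclic diagrams of fan-in at most one, and also for acyclic diagrams of depth at most $d$, for each fixed $d\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Upper bounds.} Order the variables of $\D$ topologically, and let $p_i$ be the product of $\nu$ over the first $i$ of them. Then $p_{i+1}\le p_i(1+p_i)$, and so $p_i+1\le2^{2^i}$. If the fan-in is at most one, then $\nu(x)\le N+1$. If the depth is at most $d$, then $\log_2\nu(x)\le(N+1)^d$, because $\log_2\nu(z)\le1+\sum_{y\in S_z}\log_2\nu(y)$. In each case, Lemma~\ref{upper} gives the required bound.

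\smallskip\noindent{\em Machines.} Alternating space $s$ equals deterministic time $2^{O(s)}$ for $s$ at least logarithmic \citep{cks81}. Hence, each language in 3EXPTIME or 2EXPTIME is accepted by a one-tape alternating machine in space $2^L$, where $L=2^n$ or $L=n$, respectively, and $n$ is polynomial in the input length. Take the corresponding diagram and program from Lemma~\ref{ladder}. Let $\ell$ be the length of the program.

Configurations are words over a fixed alphabet $\Lambda$ whose letters are indexed by $\{0,1\}^L$ in lexicographic order. We assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$. We treat an accepting configuration as an existential one with itself as both successors. Set $\{0,1\}$ is {\em admissible} for a universal configuration, sets $\{0\}$ and $\{1\}$ are admissible for an existential one, and no set is admissible for a rejecting one. The input is accepted iff there is a {\em winning set}: a set of configurations that contains the initial one and, with each member, contains its successors with numbers in some admissible set.

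A {\em task} is either the symbol $\sf init$ or a pair $(E,e)$ with $e\in E\subseteq\{0,1\}$. A pair of words $(\alpha,\alpha')$ {\em performs} $\sf init$ if $\alpha'$ is the initial configuration. It performs $(E,e)$ if $\alpha$ is a configuration, $E$ is admissible for $\alpha$, and $\alpha'$ is its successor number $e$. These are regular properties of the letter-by-letter pairing of the words. Thus, we can construct in polynomial time a nondeterministic finite automaton over $\Lambda\times\Lambda$ with states $s_\tau,t_\tau$ for each task $\tau$ such that a pair performs $\tau$ iff it can be read along a path from $s_\tau$ to $t_\tau$.

\smallskip\noindent{\em Specification.} Take raw variables $c_0,c_1\notin Z$, whose values will name configurations. Let $U=Z\cup\{c_0,c_1\}$. The labels encode the expressions
$$
{\sf step}(j,\tau,E)\qquad\text{and}\qquad{\sf scan}(j,i,s,t;r,\gamma_0,\gamma_1),
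$$
where $j\in\{0,1\}$, $\tau$ is a task, $\varnothing\ne E\subseteq\{0,1\}$, $0\le i\le\ell$, $s,t,r$ are states of the automaton, and $\gamma_0,\gamma_1\in\Lambda$. A label with $i=\ell$ is {\em final}. It is allowed only if the automaton has a transition from $s$ to $t$ reading $(\gamma_j,\gamma_{1-j})$. Below, a dot stands for arbitrary allowed parameters. The initial labels are ${\sf step}(0,{\sf init},\cdot)$. To {\em recompute} $z$ is to keep the values of $U\setminus\{z\}$ and require $z$ to be correct. The requests are these.
\begin{enumerate}
\item From ${\sf step}(j,\tau,E)$, for each $e\in E$: keep $Z\cup\{c_{1-j}\}$ and go to ${\sf step}(1-j,(E,e),\cdot)$.
\item From ${\sf step}(j,\tau,E)$: keep $U$ and go to ${\sf scan}(j,0,s_\tau,t_\tau;\cdot)$.
\item From ${\sf scan}(j,i,s,t;\cdot)$, if instruction $i+1$ is $z$: recompute $z$ and go to ${\sf scan}(j,i+1,s,t;\cdot)$.
\item From ${\sf scan}(j,i,s,t;r,\cdot)$, if instruction $i+1$ is $z?$, there are two requests. One keeps $U$ and goes to ${\sf scan}(j,i+1,s,r;\cdot)$. The other recomputes $z$ and goes to ${\sf scan}(j,i+1,r,t;\cdot)$.
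\end{enumerate}
The conflicts say, for $h\in\{0,1\}$, that final points which agree on $Z\cup\{c_h\}$ have the same letter $\gamma_h$. Grouping the requests by $j$, $e$, and $z$ gives $O(|Z|)$ requests in the sense of Definition~\ref{spec}. Labels have polynomial length, and the circuits are computable in polynomial time by Lemma~\ref{ladder}. By Lemma~\ref{coding}, it suffices to show that a solution exists iff a winning set does.

\smallskip\noindent$(\Rightarrow)$: Let $a$ be the $Z$-tuple of a point with an initial label. For a value $v$ of $c_h$, define a partial word $\omega_h(v)$. Its letter at $\beta$ is the letter $\gamma_h$ of any final point with $Z$-tuple ${\rm run}(a,\beta)$ and $c_h=v$. The conflicts make this unambiguous.

Consider any point with label ${\sf step}(j,\tau,E)$, $Z$-tuple $a$, and values $v_0,v_1$ of $c_0,c_1$. Requests 2--4 produce a tree of points with one final leaf for each $\beta\in\{0,1\}^L$. This leaf has $Z$-tuple ${\rm run}(a,\beta)$ and the same values $v_0,v_1$. The transitions at the leaves, taken in lexicographic order, form a path from $s_\tau$ to $t_\tau$. Hence, the words $\omega_j(v_j)$ and $\omega_{1-j}(v_{1-j})$ are total, and this pair performs $\tau$.

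Collect the second words of all such points. This set contains the initial configuration. By request~1, for each $e\in E$ the word $\omega_{1-j}(v_{1-j})$ is the first word of another such point, with task $(E,e)$. Thus, the set is winning.

\smallskip\noindent$(\Leftarrow)$: Fix a winning set. Take an algebra and a tuple $a$ that witness injectivity. Let the values of $c_0,c_1$ be the words of length $2^L$, and let the variables outside of $U$ be constant.

Include each point with label ${\sf step}(j,\tau,E)$ and $Z$-tuple $a$ such that $(c_j,c_{1-j})$ performs $\tau$, set $E$ is admissible for $c_{1-j}$, and the corresponding successors are in the winning set.

For each $i\le\ell$ and each string $\beta$ of choices for the optional instructions among the first $i$, consider the $Z$-tuple that these $i$ instructions produce from $a$. Include each point with this $Z$-tuple and a label ${\sf scan}(j,i,s,t;r,\gamma_0,\gamma_1)$ such that some path from $s$ to $t$ reads the block of $(c_j,c_{1-j})$ at the addresses extending $\beta$. If the next instruction is optional, then we require $r$ to be the midpoint of this path. If $i=\ell$, then we require each $\gamma_h$ to be the letter of $c_h$ at $\beta$.

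Request~1 is met because the set is winning, request~2 by the choice of the automaton, and requests 3--4 by keeping or halving the path. There is an initial point. By injectivity, the $Z$-tuple of a final point determines $\beta$. Hence, no conflict is violated.
\end{proof}

This bound restricts every possible calculus, whatever its rules.

\begin{corollary}
There is $\varepsilon>0$ with the following property. In any sound and complete proof system for validity over acyclic diagrams whose proofs are checkable in polynomial time, infinitely many valid pairs $(\D,\phi)$ have no proof shorter than $2^{2^{N^\varepsilon}}$, where $N$ is the size of the pair.
\end{corollary}
\begin{proof}
By the time hierarchy theorem, some language in 3EXPTIME is not decidable in time $O(2^{2^{2^m}})$ on inputs of length $m$. By Theorem~\ref{complexity}, it reduces to validity with $N\le m^c$ for some $c$ and all large $m$. If the statement failed for $\varepsilon=1/(2c)$, then an exhaustive search for proofs would decide this language in time $2^{O(2^{2^{\sqrt m}})}$.
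\end{proof}

\section{Feedback}\label{feedback section}

A crew may compute the remaining fuel from the rate of consumption and then revise that rate from the remaining fuel. Such a diagram has a cycle. To analyse cycles, we use a theorem of \citet{gk72}, see also \citet[Section~3.1]{bgg97}. A domino system is a finite set of tiles with horizontal and vertical adjacency relations. The theorem says that no decidable set contains all systems that tile some torus $\mathbb Z_P\times\mathbb Z_P$ and no system that fails to tile $\mathbb N\times\mathbb N$.

\begin{theorem}\label{feedback}
Fix a diagram $\D$. If $\D$ is acyclic, then $\D$-satisfiability is in EXPTIME. If $\D$ has a cycle, then $\D$-satisfiability is undecidable, and the set of formulae valid in all $\D$-games with finitely many states is not recursively enumerable.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{upper}. Let $z_1\to\dots\to z_m\to z_1$ be a simple cycle, so $m\ge2$. Let $Z,c_0,c_1,U$ be as before. Given a domino system, use the labels ${\sf row}(j)$ and ${\sf cell}(j,i,\gamma_0,\gamma_1)$, where $j\in\{0,1\}$, $0\le i<m$, and tile $\gamma_{1-j}$ may stand above tile $\gamma_j$. The initial label is ${\sf row}(0)$. The requests are these.
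\begin{enumerate}
\item From ${\sf row}(j)$: keep $Z\cup\{c_{1-j}\}$ and go to ${\sf row}(1-j)$.
\item From ${\sf row}(j)$: keep $U$ and go to ${\sf cell}(j,0,\cdot)$.
\item From ${\sf cell}(j,i,\gamma_0,\gamma_1)$: recompute $z_{i+1}$. If $i<m-1$, go to ${\sf cell}(j,i+1,\gamma_0,\gamma_1)$. Otherwise, go to some ${\sf cell}(j,0,\gamma'_0,\gamma'_1)$ such that each $\gamma'_h$ may stand to the right of $\gamma_h$.
\end{enumerate}
The conflicts say that cell points with $i=0$ which agree on $Z\cup\{c_h\}$ have the same tile $\gamma_h$.

Suppose that there is a solution. Request~1 gives points $o_0,o_1,\dots$ with labels ${\sf row}(q\bmod2)$ and a common $Z$-tuple $a$. From each $o_q$, requests 2--3 give an infinite sequence of cell points with $i=0$. The $Z$-tuple of its member number $p\ge0$ results from running $z_1;\dots;z_m$ on $a$ exactly $p$ times, so it does not depend on $q$. Place the tile $\gamma_{q\bmod2}$ of this member at $(p,q)$. Horizontal neighbours match by request~3. Points $o_q$ and $o_{q+1}$ agree on $c_{(q+1)\bmod2}$. Thus, by the conflicts, the other tile of this member is the one placed at $(p,q+1)$. Hence, vertical neighbours match, and the system tiles $\mathbb N\times\mathbb N$.

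Suppose now that the system tiles $\mathbb Z_P\times\mathbb Z_P$. Let all variables take values in $\mathbb Z_P$. Compute $z_1$ as $z_m+1$, each $z_{i+1}$ with $1\le i<m$ as $z_i$, and all other computed variables as $0$. We use the points in which $c_{1-j}=c_j+1$ and all variables other than $c_0,c_1,z_1,\dots,z_m$ are $0$. In a point labelled ${\sf row}(j)$, the variables of the cycle are also $0$. In a point labelled ${\sf cell}(j,i,\gamma_0,\gamma_1)$, for some $p\in\mathbb Z_P$,
$$
z_1=\dots=z_i=p+1,\qquad z_{i+1}=\dots=z_m=p,
$$
and $\gamma_h$ is the tile at $(p,c_h)$. All such points together form a finite solution.

By Lemma~\ref{coding}, a system that tiles a torus yields a formula satisfied in a finite $\D$-game. A system that does not tile $\mathbb N\times\mathbb N$ yields a formula satisfied in no $\D$-game. Hence, both satisfiability and finite satisfiability are undecidable for formulae without strategy modalities. Finite satisfiability of these formulae is recursively enumerable, since only finitely many variables and propositions matter. Therefore, its complement is not.
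\end{proof}

\section{Conclusion}

We have studied doxastic strategies in games where a trustworthy variable must be correctly computed. The system of Jiang and Naumov has a complete finite extension for one computed variable and none for two independent conversions. Acyclic computations keep the logic decidable at a triple exponential price, and any cycle makes it undecidable. We leave open whether ${\sf L}_1$ is strongly complete and whether additional inference rules could give a finite system for $\D_2$.

\appendix
\begin{center}{\Large\sc Technical Appendix}\end{center}

\section{Soundness}

\begin{proof}[Proof of Lemma~\ref{soundness}]
Both rules preserve $\D_1$-validity. By Theorem~\ref{jn}, it suffices to check the two new axioms. In a $\D_1$-game, $u\Vdash\ok$ implies that $z$ is correct in $\bar u$. Hence, if $S\subseteq X$, $u\sim_Xw$, and both states satisfy $\ok$, then $u\sim_{Xz}w$. This gives the Recomputation axiom.

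Suppose that $w$ satisfies the premises of Strategic Recomputation, and let $s$ witness $w\Vdash[C]^T_{Xz}\phi$. Consider a $T$-transition $(u,\delta,v)$ such that $u\sim_Xw$ and $\delta$ extends $s$. If $u\Vdash\ok$, then $u\sim_{Xz}w$, and $v\Vdash\phi$ by the choice of $s$. Otherwise, $u\Vdash[\varnothing]^T_V\phi$, and again $v\Vdash\phi$. Therefore, $s$ witnesses $w\Vdash[C]^T_X\phi$.
\end{proof}

\section{Proof of Lemma~\ref{coding}}

\begin{proof}
A vector $\vec p$ of atomic propositions spells the label of a state. For each request $r$ and each $i\in\{0,1\}$, take another such vector $\vec q_{r,i}$ and a separate raw variable $e_{r,i}$ that occurs in neither $\D$ nor the specification. The formula is $I(\vec p)\wedge\B^\varnothing_\varnothing\xi$, where $\xi$ is the conjunction of
\begin{enumerate}
\item $q\to\B^\varnothing_{e_{r,i}}q$ for each proposition $q$ in each vector $\vec q_{r,i}$,
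\item for each request $r=(T,X,G,R)$, the formula
$$
G(\vec p)\to\bigvee_{i\in\{0,1\}}\Big(R(\vec p,\vec q_{r,i})\wedge\neg\B^T_{X\cup\{e_{r,i}\}}\neg(\vec p\leftrightarrow\vec q_{r,i})\Big),
$$
\item $G(\vec p)\to\B^\varnothing_X\neg G'(\vec p)$ for each conflict $(X,G,G')$.
\end{enumerate}
Here, $\leftrightarrow$ between vectors is the conjunction of the componentwise equivalences. Each occurrence of a circuit is represented by fresh propositions for its gates, whose definitions are added to $\xi$. Thus, the formula has polynomial size.

$(\Rightarrow)$: Suppose that the formula is satisfied in a $\D$-game. For each state $w$, take the point made of $\bar w$ and the label spelled by $\vec p$ in $w$. By conjunct~1 and the symmetry of $\sim_{e_{r,i}}$, vector $\vec q_{r,i}$ is constant on each class of this relation. Hence, conjunct~2 provides the points needed by the requests. Conjunct~3 excludes the conflicts.

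$(\Leftarrow)$: Given a solution, fix a witness $o_r$ for each point $o$ and each request $r$ that applies to $o$. A state is a pair $(o,F)$, where $o$ is a point and $F$ assigns a label to each pair $(r,i)$. We require that, for each $r$ that applies to $o$, at least one of $F(r,0)$ and $F(r,1)$ is the label of $o_r$.

In state $(o,F)$, variable $e_{r,i}$ has the value $F(r,i)$, which is also spelled by $\vec q_{r,i}$. The other variables and vector $\vec p$ are read from $o$, and the gate propositions follow their definitions. The trustworthy variables are the raw ones and the correct computed ones. There is one action, which leaves each state unchanged. This is a $\D$-game, and it is finite if the solution is.

Conjuncts 1 and 3 hold by construction, and $I(\vec p)$ holds in some state. For conjunct~2, let $r$ apply to $o$ and choose $i$ such that $F(r,i)$ is the label of $o_r$. Let $F'(r,i)=F(r,i)$. For each request $r'$ that applies to $o_r$, let $F'(r',1-i)$ be the label of $(o_r)_{r'}$. Choose the other values of $F'$ arbitrarily. Then $(o_r,F')$ is a state that witnesses disjunct $i$.
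\end{proof}

\end{document}
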